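\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bs}{\boldsymbol}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HHH}{\boldsymbol{\mathcal{H}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\emp}{\varnothing}
\newcommand{\mute}{{\mkern 2mu\cdot\mkern 2mu}}
\newcommand{\noti}{{\smallsetminus i}}
\newcommand{\cut}{{\upharpoonright}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
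\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{itemsep=2pt,label={\rm(\roman*)}}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Limits to the Numerical Solution of Modular Convex\\
Nash Equilibrium Problems without Kuhn--Tucker Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}.
The algorithm of B\`ui and Combettes solves a modular convex Nash
equilibrium problem when a Kuhn--Tucker point exists. We show that no
deterministic or randomized method based on proximity operators,
subgradients, and best response values can replace this hypothesis by
the existence of a unique equilibrium. The obstruction occurs for three
scalar players with linear losses and a shared convex constraint, and
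for a common Lipschitzian convex loss in infinite dimension. For a
common $1$-Lipschitzian convex loss in dimension $d$ with an equilibrium
in the unit ball, the randomized query complexity of finding an
$\varepsilon$-equilibrium is of exact order $\varepsilon^{-(d-1)/2}$.

\section{Introduction}
\label{sec:1}

Let $I=\{1,\ldots,p\}$, where $p\geq 2$, be the set of players of a
noncooperative game, let the nonzero real Hilbert space $\HH_i$ be the
strategy space of player $i\in I$, and set
$\HHH=\bigoplus_{i\in I}\HH_i$. The profile obtained from
$\bs{x}\in\HHH$ when player $i$ switches to $y_i\in\HH_i$ is written
$(y_i;\bs{x}_\noti)$, and $\Gamma_0(\HHH)$ stands for the set of proper
lower semicontinuous convex functions on $\HHH$. B\`ui and Combettes
\cite{BC} study the modular equilibrium problem
\begin{equation}
\label{e:mod}
\text{find}\;\bs{x}\in\HHH\;\text{such that}\;(\forall i\in I)\;\;
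x_i\in\Argmin\Big(\varphi_i+\bs{f}_i(\mute;\bs{x}_\noti)
+\sum_{k\in K}(g_k\circ\bs{L}_k)(\mute;\bs{x}_\noti)\Big).
\end{equation}
Here the functions $\varphi_i$ and $g_k$ are proper, lower
semicontinuous, and convex, the operators $\bs{L}_k$ are linear and
bounded, and the operator $(\nabla_i\bs{f}_i)_{i\in I}$ of partial
gradients is monotone and Lipschitzian. Their splitting algorithm
converges weakly to a solution \cite[Theorem~5.1]{BC} provided that there
is a \emph{Kuhn--Tucker point}, that is, a pair $(\bs{x},\bs{v}^*)$ such
that
\begin{equation}
\label{e:kt}
\begin{cases}
(\forall i\in I)\;\;0\in\partial\varphi_i(x_i)+\nabla_i\bs{f}_i(\bs{x})
+\sum_{k\in K}(\bs{L}_k^*v_k^*)_i\\
(\forall k\in K)\;\;v_k^*\in\partial g_k(\bs{L}_k\bs{x}).
\end{cases}
\end{equation}

In convex minimization, a hypothesis of this kind follows from the
existence of a solution and a qualification condition. This is not so in
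a game, because \eqref{e:kt} makes all the players use the same
multipliers. Equilibria with common multipliers, called normalized or
variational, go back to \cite{Rosen} and remain the usual target of
algorithms \cite{FFP,TH}. Conditions under which the existence of an
equilibrium entails that of a variational one are given in \cite{KS},
and ways of reaching the other equilibria are proposed in
\cite{DK,NTF,Yin}. We ask whether some algorithm, possibly quite
different from that of \cite{BC}, solves \eqref{e:mod} whenever it has a
solution. The answer is negative even in the following special case.

\begin{problem}
\label{prob:1}
Given $g\in\Gamma_0(\HHH)$,
\begin{equation}
\text{find}\;\bs{x}\in\dom g\;\text{such that}\;(\forall i\in I)\;\;
x_i\in\Argmin g(\mute;\bs{x}_\noti).
\end{equation}
Such a point is called an \emph{equilibrium} of $g$.
\end{problem}

Problem~\ref{prob:1} is \eqref{e:mod} with $\varphi_i=0$, $\bs{f}_i=0$,
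$K=\{1\}$, $g_1=g$, and $\bs{L}_1=\mathrm{Id}$. The qualification
condition of \cite[Proposition~4.2]{BC} holds automatically, and
\eqref{e:kt} says that $v_1^*=0$ and that $\bs{x}$ minimizes $g$. That
an equilibrium of a nonsmooth function need not minimize it is familiar
from coordinate descent \cite{Tseng,Warga}. We shall see that, in the
absence of minimizers, these points can be extremely hard to find.

Section~\ref{sec:3} contains our constructions. In the first one, three
players each maximize a real number under a shared closed convex
constraint with nonempty interior. In Section~\ref{sec:4}, we show that
the solvability of this game is not a Borel property of the constraint,
and that a computable constraint can produce a unique equilibrium which
is not the limit of any computable sequence. The main theorem is in
Section~\ref{sec:5}. It concerns arbitrary randomized methods which have
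access to proximity operators, values, subdifferentials, and best
response values (Definition~\ref{d:1}). For each of them, there is such a
game with a unique equilibrium to which the iterates converge with
probability zero. The same is true of weak convergence for Lipschitzian
functions $g$ when $\dim\HHH={+}\infty$. Section~\ref{sec:6} treats
$1$-Lipschitzian functions in finite dimension $d$ which have an
equilibrium in the unit ball. We prove that the optimal number of queries
for finding an $\varepsilon$-equilibrium with probability $1/2$ lies
between $(c/\varepsilon)^{(d-1)/2}$ and $(C/\varepsilon)^{(d-1)/2}$ for
$\varepsilon\leq c$, where $c$ and $C$ depend only on $p$. The negative
results apply a fortiori to \eqref{e:mod}; the upper bound is established
for Problem~\ref{prob:1} only.

The lower bounds known for convex-concave games \cite{OX,ZHZ} are at most
polynomial in $1/\varepsilon$, with exponents independent of the
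dimension. Exponential bounds such as those of \cite{BCCH,HPV} concern
nonmonotone problems. We are not aware of earlier results that rule out
convergent methods, or determine the query complexity, for monotone games
with a shared convex term and no variational equilibrium.

\section{Notation}
\label{sec:2}

For convex analysis we follow \cite{Livre}. The indicator function of a
set $V$ is $\iota_V$, the projector onto it is $\proj_V$, and
$\prox_g\bs{z}$ is the minimizer of $g+\|\mute-\bs{z}\|^2/2$. The closed
ball with center $\bs{x}$ and radius $r$ is $B(\bs{x};r)$,
$t_+=\max\{t,0\}$, and each $\HH_i$ is identified with a subspace of
$\HHH$. The \emph{regret} at $\bs{x}\in\dom g$ is
\begin{equation}
\rho_g(\bs{x})=g(\bs{x})-\min_{i\in I}\,\inf g(\mute;\bs{x}_\noti).
\end{equation}
It vanishes exactly at the equilibria, and $\bs{x}$ is an
\emph{$\varepsilon$-equilibrium} if $\rho_g(\bs{x})\leq\varepsilon$.

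\begin{definition}
\label{d:1}
Two kinds of \emph{queries} can be made about $g\in\Gamma_0(\HHH)$.
\begin{enumerate}[label={\rm[\alph*]}]
\item
A \emph{proximal query} consists of a closed convex set $V\subset\HHH$, a
number $\gamma>0$, and a point $\bs{z}\in\HHH$. The answer is
$\prox_{\gamma g+\iota_V}\bs{z}$, or the statement that
$V\cap\dom g=\emp$.
\item
A \emph{pointwise query} consists of a point $\bs{z}\in\HHH$. The answer
comprises $g(\bs{z})$, the whole set $\partial g(\bs{z})$, and the best
response values $(\inf g(\mute;\bs{z}_\noti))_{i\in I}$.
\end{enumerate}
A \emph{method} draws a seed $\omega$ from a probability space
$(\Omega,\mathcal{F},\PP)$ and makes a sequence of queries, each a
function of $\omega$ and of the earlier answers. For every $n\in\NN$, it
outputs a point $\bs{x}_n(g,\omega)\in\HHH$ which is a function of
$\omega$ and of the first $n$ answers. These functions are arbitrary,
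except that each $\bs{x}_n(g)=\bs{x}_n(g,\mute)$ must be measurable.
\end{definition}

Our instances are indexed by trees. Let $A\subset\{1,2,\ldots\}$ and, for
$N\in\NN$, set $A\cut N=\menge{j\in A}{j\leq N}$. A \emph{node} is a
finite set $\sigma\subset\{1,2,\ldots\}$. Its cardinality is $|\sigma|$,
and its \emph{children} are the nodes $\sigma\cup\{j\}$ with
$j>\max\sigma$, where $\max\emp=0$. We write $\sigma\preceq A$ if
$\sigma=A\cut N$ for some $N$. A \emph{tree} is a nonempty set $T$ of
nodes such that $\sigma\preceq\tau\in T$ implies $\sigma\in T$. A
\emph{branch} of $T$ is an infinite set $A$ such that $A\cut N\in T$ for
every $N$. Via
$\{j_1<\cdots<j_l\}\mapsto(j_1-1,j_2-j_1-1,\ldots,j_l-j_{l-1}-1)$, these
are the usual trees on $\NN$ and their infinite branches \cite{Kechris}.

Set $T\cut N=\menge{\sigma\in T}{\max\sigma\leq N}$, which is a finite
tree. Given a finite tree $S$, a property holds \emph{for $T$ near $S$}
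if, for all sufficiently large $N$, it holds for every tree $T$ such that
$T\cut N=S$. Note that
\begin{equation}
\label{e:new}
\big[\,T\cut N=S\;\text{and}\;\tau\in T\smallsetminus S\,\big]
\quad\Rightarrow\quad
(\exists\,\sigma\in S)(\exists\,j>N)\;\;\sigma\cup\{j\}\preceq\tau.
\end{equation}
A mapping $\Phi$ defined on trees is \emph{stable} if, for every finite
tree $S$, $\Phi(T)=\Phi(S)$ for $T$ near $S$. Finally, set
\begin{equation}
\alpha_j=8^{-j^2}\;\;(j\in\NN),\qquad c_A=\sum_{j\in A}\alpha_j,\qquad
J_\sigma=\big[c_\sigma-\alpha_{\max\sigma}/2,\,
c_\sigma+\alpha_{\max\sigma}/2\big].
\end{equation}
The ratios $\alpha_{j+1}/\alpha_j$ are at most $1/8$ and tend to $0$.
Hence the intervals $c_\sigma+[\alpha_j/2,3\alpha_j/2]$ attached to the
children of $\sigma$ are pairwise disjoint subsets of $J_\sigma$, and
nodes which are incomparable for $\preceq$ have disjoint intervals.
Moreover,
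\begin{equation}
\label{e:tail}
\big[\,\sigma\preceq A\;\text{and}\;j=\max\sigma\,\big]
\quad\Rightarrow\quad
0\leq c_A-c_\sigma\leq 2\alpha_{j+1}\leq\alpha_j/4,
\end{equation}
so that $c_A$ is then interior to $J_\sigma$. It follows that distinct
branches have distinct values $c_A$ and that, for every tree $T$ and
every $s\in\RR$,
\begin{equation}
\label{e:branch}
s\in J_\sigma\;\text{for infinitely many}\;\sigma\in T
\quad\Leftrightarrow\quad
s=c_A\;\text{for some branch}\;A\;\text{of}\;T.
\end{equation}

\section{Instances of Problem~\ref{prob:1}}
\label{sec:3}

\begin{example}[shared constraint]
\label{ex:1}
Let $p=3$ and $\HH_1=\HH_2=\HH_3=\RR$. Given a nonempty closed convex set
$C\subset\RR^3$, define
\begin{equation}
\label{e:gC}
g_C\colon(s,t,u)\mapsto\iota_C(s,t,u)-s-t-u.
\end{equation}
Thus each player maximizes one coordinate subject to the constraint $C$,
which is also an instance of \cite[Example~3.4]{BC}. For a node $\sigma$
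with $j=\max\sigma$ and for a tree $T$, set
\begin{equation}
h_\sigma(s,\delta)=\alpha_j\alpha_{j+1}(\delta-\alpha_j)
-\frac{(s-c_\sigma)^2}{2},\qquad
H_T=\Big(\sup_{\sigma\in T}h_\sigma\Big)_+,
\end{equation}
and
\begin{equation}
\label{e:FT}
F_T(s,t,u)=\max\big\{t-u,\;s^2+H_T(s,u-s^2)-t\big\},\qquad
C_T=\menge{\bs{x}\in\RR^3}{F_T(\bs{x})\leq 0}.
\end{equation}
\end{example}

The only candidates for an equilibrium in $C_T$ will be the points
$(s,s^2,s^2)$. Without the functions $h_\sigma$, the third player could
leave such a point along a half-line. Each node cuts this half-line at a
positive distance, and it takes a whole branch to reduce it to a point.

\begin{proposition}
\label{p:1}
In Example~\ref{ex:1}, the following hold for every tree $T$:
\begin{enumerate}
\item
\label{p:1i}
$F_T$ is real-valued and convex, and $F_T(0,1,2)<0$. In particular, $C_T$
is closed and convex, with nonempty interior.
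\item
\label{p:1ii}
The equilibria of $g_{C_T}$ are the points $(c_A,c_A^2,c_A^2)$, where $A$
is a branch of $T$. They lie in $B(\bs{0};1)$.
\end{enumerate}
In addition, for every query, the mapping which sends $T$ to the answer
for $g_{C_T}$ is stable.
\end{proposition}

\begin{proof}
\ref{p:1i}: Since $\alpha_j\alpha_{j+1}\leq 1/8$, we have
\begin{equation}
\label{e:H}
0\leq H_T(s,\delta)\leq\delta_+/8.
\end{equation}
Hence $F_T$ is finite and $F_T(0,1,2)\leq-3/4$. Each function
$(s,u)\mapsto s^2+h_\sigma(s,u-s^2)$ is the sum of
$(1/2-\alpha_j\alpha_{j+1})s^2$ and an affine function. Therefore $F_T$
is a supremum of convex functions.

\ref{p:1ii}: The set $C_T$ is described by
$s^2+H_T(s,u-s^2)\leq t\leq u$. Let $(s,t,u)$ be an equilibrium. The
optimality of $t$ forces $t=u$, and $\delta=u-s^2\geq 0$. If $\delta>0$,
then \eqref{e:H} lets the third player raise $u$ to $s^2+8\delta$. Thus
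$t=u=s^2$.

Now consider any point $(s,s^2,s^2)$. It lies in $C_T$, and the second
player cannot move from it. By \eqref{e:H}, the feasible set of the first
player is $[-|s|,|s|]$, so $s$ is optimal if and only if $s\geq 0$. The
strategy of the third player is optimal if and only if
\begin{equation}
\label{e:block}
(\forall\delta>0)\quad H_T(s,\delta)>0.
\end{equation}
As $0\leq c_A\leq 1/4$, it remains to show that \eqref{e:block} holds if
and only if $s=c_A$ for a branch $A$ of $T$. Assume \eqref{e:block} and
let $0<\delta\leq 1$. Some $\sigma\in T$ satisfies
$h_\sigma(s,\delta)>0$. With $j=\max\sigma$, this gives
$\alpha_j<\delta$ and
$(s-c_\sigma)^2<2\alpha_j\alpha_{j+1}\leq\alpha_j^2/4$, whence
$s\in J_\sigma$. Letting $\delta\downarrow 0$ produces infinitely many
such nodes, and \eqref{e:branch} applies. Conversely, let $A$ be a branch
and let $\delta>0$. For large $j\in A$, \eqref{e:tail} yields
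\begin{equation}
h_{A\cut j}(c_A,\delta)\geq\alpha_j\alpha_{j+1}
\big(\delta-\alpha_j-2\alpha_{j+1}/\alpha_j\big)>0.
\end{equation}

We turn to stability. Fix a finite tree $S$ and a point
$\bs{x}=(s,t,u)\in C_S$. Each $\sigma\in S$ has at most one child whose
interval contains $s$. Hence, for all large $N$,
\begin{equation}
(\forall\sigma\in S)(\forall j>N)\quad s\notin J_{\sigma\cup\{j\}}
\quad\text{and}\quad 16(|u|+1)\alpha_{j+1}\leq\alpha_j.
\end{equation}
Suppose that $T\cut N=S$, let $\tau\in T\smallsetminus S$, and set
$j=\max\tau>N$. By \eqref{e:new}, $|s-c_\tau|>\alpha_j/2$. Thus, for every
$s'\in\RR$ and every $u'\leq u+1$, the inequality
$(s'-c_\tau)^2\geq(s-c_\tau)^2/2-(s'-s)^2$ gives
\begin{equation}
h_\tau(s',u'-s'^2)\leq\frac{\alpha_j^2}{16}
-\frac12\Big(\frac{\alpha_j^2}{8}-(s'-s)^2\Big)=\frac{(s'-s)^2}{2}.
\end{equation}
Since $H_S\geq 0$, we obtain
$F_S\leq F_T\leq F_S+\|\mute-\bs{x}\|^2/2$ on $B(\bs{x};1)$. So $F_S$ and
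$F_T$ have the same value and the same directional derivatives at
$\bs{x}$, and thus the same subdifferential. By \ref{p:1i} and
\cite[Corollary~23.7.1]{Rock}, the normal cone to $C_T$ at $\bs{x}$ is
generated by $\partial F_T(\bs{x})$ if $F_T(\bs{x})=0$, and it is
$\{\bs{0}\}$ if $F_T(\bs{x})<0$. Consequently, for $T$ near $S$,
\begin{equation}
\label{e:persist}
\bs{x}\in C_T\subset C_S\quad\text{and}\quad
\partial g_{C_T}(\bs{x})=\partial g_{C_S}(\bs{x}).
\end{equation}
Consider a proximal query. If $V$ misses $C_S$, it misses $C_T$.
Otherwise, we apply \eqref{e:persist} to the answer for $g_{C_S}$, which
therefore remains the minimizer over the smaller set $V\cap C_T$. Now
consider a pointwise query $\bs{z}$. The value and the subdifferential
are preserved, by \eqref{e:persist} if $\bs{z}\in C_S$ and trivially
otherwise. Finally, $C_S$ meets each line parallel to an axis in a compact
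set, because its points satisfy $s^2\leq t\leq u$ and
$h_\emp(s,u-s^2)\leq t-s^2$. Hence each best response value for $g_{C_S}$
is either ${+}\infty$ or attained at a point to which \eqref{e:persist}
applies. In both cases it is preserved.
\end{proof}

The next construction turns the global minimization of a smooth nonconvex
function on a hypersurface into an instance of Problem~\ref{prob:1}.

\begin{example}[Lipschitzian loss]
\label{ex:2}
For every $i\in I$, fix a unit vector $e_i\in\HH_i$ and define a convex
differentiable $3$-Lipschitzian function on $\HH_i$ by
\begin{equation}
m_i(x_i)=2\scal{x_i}{e_i}+
\begin{cases}
\|x_i\|^2/2,&\text{if}\;\|x_i\|\leq 1;\\
\|x_i\|-1/2,&\text{otherwise}.
\end{cases}
\end{equation}
Its derivative in the direction $e_i$ is everywhere at least $1$. Set
$a(\bs{x})=m_1(x_1)$ and $b(\bs{x})=\sum_{i=2}^pm_i(x_i)$. Call
$\psi\colon\HHH\to\left[0,{+}\infty\right[$ \emph{admissible} if it is
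constant outside $B(\bs{0};1)$ and differentiable with a
$(1/2)$-Lipschitzian gradient. For such a function, set
\begin{equation}
g_\psi=\frac{1}{3\sqrt{p}}\max\Big\{a,\;b,\;\frac{a+b}{2}+\psi\Big\}.
\end{equation}
The \emph{site} of a query about $g_\psi$ is the point returned if the
query is proximal, and the point submitted if it is pointwise.
\end{example}

\begin{proposition}
\label{p:2}
In Example~\ref{ex:2}, let $\psi$ and $\psi'$ be admissible. Then the
following hold:
\begin{enumerate}
\item
\label{p:2i}
$g_\psi$ is convex and $1$-Lipschitzian.
\item
\label{p:2ii}
$3\sqrt{p}\,\rho_{g_\psi}=|a-b|/2+\max\{|a-b|/2,\psi\}$. In particular,
the equilibria of $g_\psi$ are the points at which $a=b$ and $\psi=0$.
\item
\label{p:2iii}
If $\psi'=\psi$ on a neighborhood of the site of a query about $g_\psi$,
then this query has the same answer for $g_{\psi'}$.
\end{enumerate}
\end{proposition}

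\begin{proof}
\ref{p:2i}: Set $q=(a+b)/2+\psi$. On $B(\bs{0};1)$, we have
$\nabla q(\bs{x})=\bs{x}/2+(e_i)_{i\in I}+\nabla\psi(\bs{x})$, which is
monotone there. Outside the open unit ball, $\nabla q=\nabla(a+b)/2$.
Thus every line is the union of at most three consecutive closed intervals
on each of which the derivative of $q$ is nondecreasing, and $q$ is
convex. Next, $\|\nabla\psi\|\leq 1/2$, since every point is within
distance $1$ of a zero of $\nabla\psi$. Hence $a$, $b$, and $q$ are
$3\sqrt{p}$-Lipschitzian.

\ref{p:2ii}: The function $\psi$ is bounded. Player $1$ can drive $a$ to
${-}\infty$ and has no effect on $b$, while each other player can drive
$b$ to ${-}\infty$ and has no effect on $a$. Therefore
\begin{equation}
\label{e:br}
3\sqrt{p}\,\inf g_\psi(\mute;\bs{x}_\noti)=
\begin{cases}
b(\bs{x}),&\text{if}\;i=1;\\
a(\bs{x}),&\text{if}\;i\geq 2.
\end{cases}
\end{equation}
It remains to subtract $\min\{a,b\}=(a+b)/2-|a-b|/2$ from
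$3\sqrt{p}\,g_\psi=(a+b)/2+\max\{|a-b|/2,\psi\}$.

\ref{p:2iii}: Local minimizers of convex functions are global, the
subdifferential of a convex function is determined locally, and
\eqref{e:br} does not depend on $\psi$.
\end{proof}

\begin{example}[infinite dimension]
\label{ex:3}
In Example~\ref{ex:2}, suppose that $\dim\HH_1={+}\infty$, and let
$(u_\sigma)$ be an orthonormal family in $\HH_1$, orthogonal to $e_1$ and
indexed by the nonempty nodes. Set $r_k=4^{-k-1}$, let
$\lambda\in\left]0,1/240\right[$ solve $\lambda^2/2+2\lambda=1/120$, and
define, for every $A\subset\{1,2,\ldots\}$ and every node $\sigma$,
\begin{equation}
\bs{y}_A=\lambda e_2+\sum_{\emp\neq\tau\preceq A}2r_{|\tau|}u_\tau
\quad\text{and}\quad B_\sigma=B(\bs{y}_\sigma;r_{|\sigma|}).
\end{equation}
Let $\phi\colon\RR\to[0,1]$ be a smooth function equal to $1$ on
$\left]{-}\infty,9/16\right]$ and to $0$ on $\left[1,{+}\infty\right[$.
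Set $\beta=\phi(\|\mute\|^2)$, $\Lambda=\sup\|\nabla^2\beta\|$, and, for
every tree $T$,
\begin{equation}
\label{e:psiT}
\psi_T(\bs{x})=\frac{1}{2\Lambda}\sum_{k\in\NN}r_k^2
\Bigg(1-\sum_{\sigma\in T,\,|\sigma|=k}
\beta\Big(\frac{\bs{x}-\bs{y}_\sigma}{r_k}\Big)\Bigg).
\end{equation}
\end{example}

\begin{proposition}
\label{p:3}
In Example~\ref{ex:3}, the following hold:
\begin{enumerate}
\item
\label{p:3i}
For every tree $T$, $\psi_T$ is admissible, and the equilibria of
$g_{\psi_T}$ are the points $\bs{y}_A$, where $A$ is a branch of $T$.
They lie in $B(\bs{0};1)$.
\item
\label{p:3ii}
For every query, the mapping which sends $T$ to the answer for
$g_{\psi_T}$ is stable.
\item
\label{p:3iii}
There exists $\bs{w}\in\HHH$ such that $\scal{\bs{y}_A}{\bs{w}}=c_A$ for
every $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $|\sigma|=k$, the balls attached to the children of $\sigma$ lie in
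$B(\bs{y}_\sigma;3r_k/4)$ and are at distance $(2\sqrt{2}-2)r_{k+1}$ from
each other. Hence incomparable nodes have disjoint balls, and the balls of
the nodes of a given cardinality are uniformly separated. Moreover, the
open shells $3r_{|\sigma|}/4<\|\bs{x}-\bs{y}_\sigma\|<r_{|\sigma|}$ are
pairwise disjoint.

\ref{p:3i}: The inner sum in \eqref{e:psiT} has locally at most one
nonzero term. Thus the $k$th term of the series is smooth, takes values in
$[0,r_k^2]$, and has a gradient of norm at most $r_k\sup\|\nabla\beta\|$.
The series and the series of gradients therefore converge uniformly. The
Hessian contributed to $\psi_T$ by a node has norm at most $1/2$ and
vanishes off its shell. So the partial sums, and in turn $\psi_T$, have
$(1/2)$-Lipschitzian gradients. As $\psi_T$ is nonnegative and constant
outside $B_\emp\subset B(\bs{0};1)$, it is admissible.

If $\psi_T(\bs{x})=0$, then $\bs{x}\in B_\sigma$ for nodes $\sigma\in T$
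of every cardinality. These nodes are comparable, their union is a branch
$A$, and $\bs{x}=\bs{y}_A$. Conversely, if $A$ is a branch, then
$\bs{y}_A\in B(\bs{y}_\sigma;3r_{|\sigma|}/4)$ for every
$\sigma\preceq A$, whence $\psi_T(\bs{y}_A)=0$. Since
$a(\bs{y}_A)=2\sum_{k\geq 1}r_k^2=1/120=b(\bs{y}_A)$,
Proposition~\ref{p:2}\ref{p:2ii} gives the claim.

\ref{p:3ii}: Let $S$ be a finite tree. A small enough neighborhood $U$ of
the site of the query about $g_{\psi_S}$ meets, for each $\sigma\in S$,
the ball of at most one child of $\sigma$. By \eqref{e:new},
$\psi_T=\psi_S$ on $U$ for $T$ near $S$, and
Proposition~\ref{p:2}\ref{p:2iii} applies.

\ref{p:3iii}: Take
$\bs{w}=\sum_{\sigma\neq\emp}\alpha_{\max\sigma}(2r_{|\sigma|})^{-1}
u_\sigma$. There are $2^{j-1}$ nodes with maximum $j$, and their
coefficients are at most $2\cdot 4^j\alpha_j$. Hence the coefficients are
square summable.
\end{proof}

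\section{Existence and description of solutions}
\label{sec:4}

Sufficient conditions for the solvability of \eqref{e:mod} are given in
\cite[Proposition~4.2]{BC}. We show that no measurable condition is both
necessary and sufficient. Let $\mathscr{C}$ be the set of nonempty closed
convex subsets of $\RR^3$, with its usual Borel structure, which is
generated by the mappings $C\mapsto\proj_C\bs{z}$ for $\bs{z}\in\RR^3$.
Let $g_C$ be as in \eqref{e:gC}.

\begin{proposition}
\label{p:4}
The following hold:
\begin{enumerate}
\item
\label{p:4i}
The set of all $C\in\mathscr{C}$ such that $g_C$ has an equilibrium is not
measurable.
\item
\label{p:4ii}
For every measurable $\Phi\colon\mathscr{C}\to\RR^3$, there exists
$C\in\mathscr{C}$ with nonempty interior such that $g_C$ has exactly one
equilibrium, and this equilibrium is not $\Phi(C)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The trees form a compact metrizable space under pointwise convergence of
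their characteristic functions. The sets $C_{T\cut N}$ decrease to $C_T$,
so that $\proj_{C_{T\cut N}}\bs{z}\to\proj_{C_T}\bs{z}$. Hence
$T\mapsto C_T$ is measurable.

\ref{p:4i}: By Proposition~\ref{p:1}\ref{p:1ii}, the preimage of this set
is the set of trees which have a branch. The latter is complete analytic
\cite[Theorem~27.1]{Kechris}, and thus not Borel.

\ref{p:4ii}: Suppose that the claim fails for $\Phi$. Let $\mathscr{B}$ be
the Borel set of trees $T$ such that the first coordinate of $\Phi(C_T)$
lies in $J_\sigma$ for infinitely many $\sigma\in T$. By
Proposition~\ref{p:1} and \eqref{e:branch}, $\mathscr{B}$ contains every
tree with exactly one branch and no tree without branches. It is known
that no Borel set does so \cite[Section~35.A]{Kechris}; we recall the
reason. A nonempty Borel set $E\subset\{0,1\}^\NN$ is the image of a
closed subset of $\NN^\NN$ under a continuous injection
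\cite[Theorem~13.7]{Kechris}. The graph of this injection is closed, and
the sections of the tree of its finite initial segments give a continuous
mapping $z\mapsto T_z$ such that $T_z$ has one branch if $z\in E$ and none
otherwise. Thus every such $E$ is a continuous preimage of $\mathscr{B}$.
This contradicts the fact that the Borel subsets of $\{0,1\}^\NN$ have
unbounded Borel rank \cite[Theorem~22.4]{Kechris}.
\end{proof}

\begin{remark}
A pointwise limit of measurable mappings, set to $\bs{0}$ where it does
not exist, is measurable. Hence Proposition~\ref{p:4}\ref{p:4ii} excludes
all formulas $\lim_{n_1}\cdots\lim_{n_k}\Phi_{n_1,\ldots,n_k}(C)$ with
measurable terms, such as nested penalization and regularization schemes.
These are measurable versions of the towers of limits of \cite{Hansen}. By
contrast, the existence of a Kuhn--Tucker point is a measurable property:
it amounts to the boundedness of the sequence
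$\prox_{ng_C}\bs{0}=\proj_C(n,n,n)$.
\end{remark}

Full knowledge of the data does not remove the difficulty.

\begin{proposition}
\label{p:5}
There exists a tree $T$ such that the function $F_T$ of \eqref{e:FT} can be
evaluated by a Turing machine at every rational point to every rational
accuracy, $g_{C_T}$ has exactly one equilibrium, and no computable sequence
in $\mathbb{Q}^3$ converges to it.
\end{proposition}

\begin{proof}
Let $\emp'$ be the halting problem and let $\emp''$ be its Turing jump,
which is not computable from $\emp'$. The set $\emp''$ is a $\Pi^0_2$
singleton \cite[Section~II.4]{Sacks}: there is a decidable relation $R$
such that the characteristic sequence of $\emp''$ is the only
$\chi\in\{0,1\}^\NN$ which satisfies
$(\forall m)(\exists\,n)\;R(m,\chi_0,\ldots,\chi_{n-1})$. We use the
standard coding of $\chi$ together with its least witnesses. Let $T$
consist of the finite sequences $(2n_m+\chi_m)_{m<l}$, with $n_m\in\NN$ and
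$\chi_m\in\{0,1\}$, such that, for every $m<l$ and every
$n\leq\min\{n_m,l\}$, $R(m,\chi_0,\ldots,\chi_{n-1})$ holds if and only if
$n=n_m$. This tree is decidable, it has exactly one branch $A$, and
$\emp''$ is computable from $A$. The function $F_T$ is computable because
$0\leq H_T(s,\delta)-H_{T\cut N}(s,\delta)\leq\alpha_N\delta_+$.

Suppose that a computable sequence of rationals converges to $c_A$. Using
$\emp'$, we can find, for each tolerance, an index beyond which the
sequence varies by no more than this tolerance. So $c_A$ can be
approximated to any accuracy from $\emp'$. Now $c_A-c_{A\cut(j-1)}$ is at
least $\alpha_j$ if $j\in A$ and at most $\alpha_j/4$ otherwise. Hence $A$,
and in turn $\emp''$, is computable from $\emp'$, which is false.
\end{proof}

\section{Algorithms}
\label{sec:5}

Our main theorem states that the Kuhn--Tucker hypothesis of
\cite[Theorem~5.1]{BC} cannot be traded for existence and uniqueness of
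the equilibrium, whatever the method.

\begin{theorem}
\label{t:1}
Suppose that one of the following holds:
\begin{enumerate}[label={\rm[\alph*]}]
\item
\label{t:1a}
$p=3$, $\HH_1=\HH_2=\HH_3=\RR$, and $\mathscr{G}$ is the class of functions
$g_C$ of \eqref{e:gC}, where $C$ is closed and convex with nonempty
interior.
\item
\label{t:1b}
$p\geq 2$, $\dim\HHH={+}\infty$, and $\mathscr{G}$ is the class of convex
$1$-Lipschitzian functions on $\HHH$.
\end{enumerate}
Then, for every method in the sense of Definition~\ref{d:1}, there exists
$g\in\mathscr{G}$ such that $g$ has exactly one equilibrium
$\overline{\bs{x}}$, $\|\overline{\bs{x}}\|\leq 1$, and, almost surely,
$(\bs{x}_n(g))_{n\in\NN}$ does not converge weakly to $\overline{\bs{x}}$.
\end{theorem}

Three points about the scope of this statement deserve mention.
\begin{itemize}
\item
{\bfseries Methods:}
On Problem~\ref{prob:1}, the algorithm of \cite{BC} makes one proximal
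query per iteration. It is therefore covered, together with its variants
involving inertia, averaging, anchoring, adaptive parameters, or random
restarts. So are proximal best responses, for which $V=\bs{z}+\HH_i$, and
exhaustive searches.
\item
{\bfseries Verification:}
One pointwise query decides whether a given profile is an equilibrium. The
difficulty lies entirely in locating it.
\item
{\bfseries Role of the hypothesis:}
If $g$ has a minimizer, then the iteration
$\bs{x}_{n+1}=\prox_g\bs{x}_n$ converges weakly to an equilibrium.
\end{itemize}

The proof rests on a diagonal argument about trees. It adapts the locking
technique of inductive inference \cite{BB,Gold}; randomized learners are
studied in that field in \cite{Pitt}.

\begin{proposition}
\label{p:6}
For every tree $T$, let $(\xi_n(T))_{n\in\NN}$ be real random variables on
$(\Omega,\mathcal{F},\PP)$. Suppose that $T\mapsto\xi_n(T)(\omega)$ is
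stable for every $n\in\NN$ and every $\omega\in\Omega$. Then there exists a
tree $T$ with exactly one branch $A$ such that
$\PP[\,\xi_n(T)\to c_A\,]=0$.
\end{proposition}

\begin{proof}
For a tree $T$, a node $\sigma$, and $k\in\NN$, set
\begin{equation}
E(T,\sigma,k)=\big[\,(\forall n\geq k)\;\xi_n(T)\in J_\sigma\,\big]
\quad\text{and}\quad\pi(T,\sigma,k)=\PP\big(E(T,\sigma,k)\big).
\end{equation}
For every finite tree $S$ and every $\eta>0$,
\begin{equation}
\label{e:usc}
\pi(S,\sigma,k)<\eta\quad\Rightarrow\quad
\pi(T,\sigma,k)<\eta\;\;\text{for $T$ near $S$}.
\end{equation}
Indeed, if the conclusion fails, there are integers $N_l\to{+}\infty$ and
trees $T_l$ such that $T_l\cut N_l=S$ and $\pi(T_l,\sigma,k)\geq\eta$. The
event $\limsup_lE(T_l,\sigma,k)$ has probability at least $\eta$ and, by
stability, it is contained in $E(S,\sigma,k)$.

A \emph{marked tree} is a triple $(S,N,\sigma)$ in which $S$ is a tree,
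$S=S\cut N$, and the mark $\sigma$ belongs to $S$. A marked tree
$(S',N',\sigma')$ \emph{extends} $(S,N,\sigma)$ if
\begin{equation}
\label{e:ext}
N'\geq N,\quad S'\cut N=S,\quad\sigma'\cut N=\sigma,\quad\text{and}\quad
(\forall\tau\in S'\smallsetminus S)\;\;\tau\cut N\preceq\sigma.
\end{equation}
In other words, new growth may start only from the path leading to the
mark. This relation is reflexive and transitive, and increasing $N$ alone
produces an extension. Call $(S,N,\sigma)$ \emph{$\eta$-free} if, for each
of its extensions $Q$ and each $k\in\NN$, some extension
$(S',N',\sigma')$ of $Q$ satisfies $\pi(S',\sigma,k)<\eta$.

We claim that, for every $\eta>0$, every marked tree
$Q_0=(S_0,N_0,\sigma)$ has an $\eta$-free extension whose mark differs
from $\sigma$. Assume the contrary and fix an integer $m>1/\eta$. We
construct extensions $Q_l=(S_l,N_l,\tau_l)$ of $Q_0$ for $1\leq l\leq m$.
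Given $Q_{l-1}$, set
\begin{equation}
\sigma_l=\sigma\cup\{N_{l-1}+1\}\quad\text{and}\quad
P_l=\big(S_{l-1}\cup\{\sigma_l\},N_{l-1}+1,\sigma_l\big).
\end{equation}
Then $P_l$ extends $Q_0$, and it is therefore not $\eta$-free. So there
exist an extension $Q_l$ of $P_l$ and $k_l\in\NN$ such that
\begin{equation}
\label{e:lock}
\pi(S',\sigma_l,k_l)\geq\eta\quad
\text{for every extension $(S',N',\sigma')$ of $Q_l$}.
\end{equation}
By \eqref{e:ext}, $S_l\cut N_{l-1}=S_{l-1}$, and every
$\tau\in S_l\smallsetminus S_{l-1}$ satisfies
$\tau\cut N_{l-1}\preceq\sigma$. Hence, for $1\leq l\leq m$, we have
$S_m\cut N_l=S_l$, and every $\tau\in S_m\smallsetminus S_l$ satisfies
$\tau\cut N_l\preceq\sigma\preceq\tau_l$. This shows that
$(S_m,N_m,\tau_l)$ extends $Q_l$. By \eqref{e:lock}, each of the $m$ events
$E(S_m,\sigma_l,k_l)$ has probability at least $\eta$. But these events are
pairwise disjoint, since $\sigma_1,\ldots,\sigma_m$ are distinct children
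of $\sigma$. Thus $m\eta\leq 1$, a contradiction which proves the claim.

Starting from $(\{\emp\},0,\emp)$, we now build a chain of successive
extensions in stages $k=1,2,\ldots$ At stage $k$, we first pass to a
$(1/k)$-free extension with a strictly larger mark $\nu_k$. Then, for
$l=1,\ldots,k$ in turn, we use the $(1/l)$-free marked tree of stage $l$ to
pass to an extension $(S,N,\sigma)$ such that $\pi(S,\nu_l,k)<1/l$, and we
increase $N$ so that, by \eqref{e:usc}, the same inequality holds for every
tree $T$ with $T\cut N=S$.

Let $T$ be the union of the trees in the chain and set
$A=\bigcup_k\nu_k$. Every member $(S,N,\sigma)$ of the chain satisfies
$T\cut N=S$ and $A\cut N=\sigma$. Thus $A$ is a branch of $T$ and
\begin{equation}
\label{e:small}
(\forall l\geq 1)(\forall k\geq l)\quad\pi(T,\nu_l,k)<1/l.
\end{equation}
Let $A'$ be any branch of $T$ and let $(S,N,\sigma)$ be in the chain. The
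long initial segments of $A'$ lie outside $S$, so \eqref{e:ext} gives
$A'\cut N\preceq\sigma\preceq A$. Since $N$ is unbounded along the chain
and $A'$ is infinite, $A'=A$. Finally, for every $l\geq 1$, $c_A$ is
interior to $J_{\nu_l}$. The event $[\,\xi_n(T)\to c_A\,]$ is therefore
contained in the increasing union $\bigcup_{k\geq l}E(T,\nu_l,k)$, whose
probability is at most $1/l$ by \eqref{e:small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
In case \ref{t:1a}, set $g^T=g_{C_T}$ and $\bs{w}=(1,0,0)$. In case
\ref{t:1b}, renumber the players so that $\dim\HH_1={+}\infty$, set
$g^T=g_{\psi_T}$, and take $\bs{w}$ from
Proposition~\ref{p:3}\ref{p:3iii}. By Propositions~\ref{p:1}, \ref{p:2},
and \ref{p:3}, $g^T\in\mathscr{G}$, its equilibria lie in $B(\bs{0};1)$ and
correspond bijectively to the branches of $T$, and the equilibrium
$\overline{\bs{x}}$ attached to a branch $A$ satisfies
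$\scal{\overline{\bs{x}}}{\bs{w}}=c_A$.

Fix $\omega\in\Omega$, $n\in\NN$, and a finite tree $S$. For $T$ near $S$,
the first $n$ queries that the method makes about $g^S$ with seed $\omega$
have the same answers for $g^T$. By induction, the method makes these same
queries about $g^T$, and hence $\bs{x}_n(g^T,\omega)=\bs{x}_n(g^S,\omega)$.
Proposition~\ref{p:6} thus applies to
$\xi_n(T)=\scal{\bs{x}_n(g^T)}{\bs{w}}$. It yields a tree $T$ such that
$g^T$ has exactly one equilibrium $\overline{\bs{x}}$ and, almost surely,
$\scal{\bs{x}_n(g^T)-\overline{\bs{x}}}{\bs{w}}\not\to 0$.
\end{proof}

\begin{remark}
\label{r:sharp}
The dimensions in Theorem~\ref{t:1} cannot be lowered. Let
$\dim\HHH<{+}\infty$, and suppose that $g$ has exactly one equilibrium
$\overline{\bs{x}}$, which lies in $V=B(\bs{0};1)$. Proximal queries
$(V,1,\bs{z}_k)$ along a dense sequence $(\bs{z}_k)_{k\in\NN}$ return a
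dense subset of $V\cap\dom g$. Evaluate the regret at these points and
output the best one found so far. If $\dom g$ is closed and $\rho_g$ is
continuous on it, the outputs converge to $\overline{\bs{x}}$ by
compactness. This applies in the following two cases.
\begin{enumerate}
\item
The function $g$ is real-valued. Indeed, the convex function
$\bs{x}\mapsto\inf g(\mute;\bs{x}_\noti)$ is then nowhere ${+}\infty$ and
is finite at $\overline{\bs{x}}$. Hence it is real-valued and continuous.
\item
There are two scalar players and
$g(\bs{x})=\iota_C(\bs{x})-x_1-x_2$. Indeed, consider the concave function
$\theta(x_2)=\sup\menge{x_1}{(x_1,x_2)\in C}$ on the projection of $C$ onto
the second axis. It is finite, since $(1,0)$ is not a recession direction
of $C$, and lower semicontinuous, as is every real concave function on an
interval. Suppose that $t_n\to t$ in this interval and
$\theta(t_n)\geq\theta(t)+\eta$ with $\eta>0$. The segments from
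$(\theta(t),t)$ to $(\theta(t_n),t_n)$ contain points which converge to
$(\theta(t)+\eta,t)\notin C$, which is impossible. So $\theta$ is
continuous, and the second player is treated likewise.
\end{enumerate}
\end{remark}

\section{Approximate solutions}
\label{sec:6}

Remark~\ref{r:sharp} shows that Lipschitzian losses in finite dimension
escape Theorem~\ref{t:1}. We now determine the cost of finding an
approximate equilibrium in this setting.

\begin{theorem}
\label{t:2}
Suppose that $d=\dim\HHH<{+}\infty$, and let $\mathscr{L}$ be the class of
convex $1$-Lipschitzian functions on $\HHH$ which have an equilibrium in
$B(\bs{0};1)$. Let $\mathsf{N}(\varepsilon)$ be the least $n$ for which
some method in the sense of Definition~\ref{d:1} satisfies
\begin{equation}
\label{e:succ}
(\forall g\in\mathscr{L})\quad
\PP\big[\,\rho_g(\bs{x}_n(g))\leq\varepsilon\,\big]\geq 1/2.
\end{equation}
There exist constants $c>0$ and $C>0$, depending only on $p$, such that
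\begin{equation}
(\forall\varepsilon\in\left]0,c\right])\quad
\Big(\frac{c}{\varepsilon}\Big)^{(d-1)/2}\leq\mathsf{N}(\varepsilon)
\leq\Big(\frac{C}{\varepsilon}\Big)^{(d-1)/2}.
\end{equation}
The lower bound remains valid if $\mathscr{L}$ is restricted to functions
with exactly one equilibrium.
\end{theorem}

For comparison, if $g$ has a minimizer in $B(\bs{0};1)$, then
$g(\prox_{\gamma g}\bs{0})\leq\min g+1/(2\gamma)$, and one query suffices
in every dimension. The lower bound uses the hidden bump argument of global
optimization \cite{NY}, which Example~\ref{ex:2} makes available for convex
data. The upper bound exploits the quadratic accuracy of proximal steps, as
does Dudley's approximation of convex bodies \cite{Dudley}. A plain grid of
proximal queries would give the exponent $d/2$. We gain one dimension
because, at an equilibrium which is not a minimizer, the proximity operator
collapses a whole segment.

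\begin{proposition}
\label{p:7}
Let $g\colon\HHH\to\RR$ be continuous and convex, and let
$\overline{\bs{x}}$ be an equilibrium of $g$. For every $i\in I$, there
exists $\bs{v}_i\in\partial g(\overline{\bs{x}})\cap\HH_i^\perp$. Moreover,
if $\bs{w}=\sum_{i\in I}\lambda_i\bs{v}_i$ is a convex combination with
$\min_{i\in I}\lambda_i\geq 1/(2p)$, then
\begin{equation}
\label{e:key}
(\forall\gamma>0)(\forall\bs{z}\in\HHH)\quad
\rho_g(\prox_{\gamma g}\bs{z})\leq\frac{p}{2\gamma}
\|\bs{z}-\overline{\bs{x}}-\gamma\bs{w}\|^2.
\end{equation}
\end{proposition}

\begin{proof}
Since $\overline{\bs{x}}$ minimizes $g$ over $\overline{\bs{x}}+\HH_i$, the
sum rule gives $\bs{0}\in\partial g(\overline{\bs{x}})+\HH_i^\perp$, which
provides $\bs{v}_i$. Set $\bs{x}=\prox_{\gamma g}\bs{z}$,
$\bs{h}=\bs{x}-\overline{\bs{x}}$,
$\bs{e}=\bs{z}-\overline{\bs{x}}-\gamma\bs{w}$, and
$D_i=g(\bs{x})-g(\overline{\bs{x}})-\scal{\bs{h}}{\bs{v}_i}\geq 0$. On
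$\bs{x}+\HH_i$, we have
$g\geq g(\overline{\bs{x}})+\scal{\bs{h}}{\bs{v}_i}=g(\bs{x})-D_i$. Hence
$\rho_g(\bs{x})\leq\max_{i\in I}D_i\leq 2p\sum_{i\in I}\lambda_iD_i$. On
the other hand, $\bs{w}+(\bs{e}-\bs{h})/\gamma=(\bs{z}-\bs{x})/\gamma
\in\partial g(\bs{x})$, so that
\begin{equation}
\sum_{i\in I}\lambda_iD_i
=g(\bs{x})-g(\overline{\bs{x}})-\scal{\bs{h}}{\bs{w}}
\leq\frac{\scal{\bs{h}}{\bs{e}-\bs{h}}}{\gamma}
\leq\frac{\|\bs{e}\|^2}{4\gamma}.
\end{equation}
These two estimates give \eqref{e:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
Note that $d\geq p\geq 2$. Set $c=672^{-2}p^{-3/2}$ and let
$0<\varepsilon\leq c$.

\emph{Lower bound.}
We use Example~\ref{ex:2}. Set $r=7p^{1/4}\sqrt{\varepsilon}\leq 1/2$, and
take a maximal $3r$-separated subset of the ball with center $\bs{0}$ and
radius $1/(8\sqrt{p})$ in the hyperplane $\{e_1\}^\perp$ of $\HHH$. A
comparison of volumes shows that its cardinality $M$ satisfies
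\begin{equation}
\label{e:M}
M\geq\big(24\sqrt{p}\,r\big)^{1-d}=(16c/\varepsilon)^{(d-1)/2}
\geq 4(c/\varepsilon)^{(d-1)/2}\geq 4.
\end{equation}
The function $a-b$ is $3\sqrt{p}$-Lipschitzian, vanishes at $\bs{0}$, and
has derivative at least $1$ in the direction $e_1$. Hence each point
$\bs{w}$ of the separated set can be moved along $e_1$, by at most
$3\sqrt{p}\,\|\bs{w}\|$, to a point $\bs{y}$ such that
$a(\bs{y})=b(\bs{y})$ and $\|\bs{y}\|\leq 4\sqrt{p}\,\|\bs{w}\|\leq 1/2$.
Let $Y$ be the set of these $M$ points. The balls
$(B(\bs{y};r))_{\bs{y}\in Y}$ are pairwise disjoint subsets of
$B(\bs{0};1)$. Define
\begin{equation}
\psi_*=\frac{r^2}{16}\quad\text{and}\quad(\forall\bs{y}\in Y)\;\;
\psi_{\bs{y}}=\frac{r^2}{16}
\bigg(1-\Big(1-\frac{\|\mute-\bs{y}\|^2}{r^2}\Big)_+^2\bigg).
\end{equation}
The gradient $\nabla\psi_{\bs{y}}(\bs{x})=
(1-\|\bs{x}-\bs{y}\|^2/r^2)_+(\bs{x}-\bs{y})/4$ is continuous and, inside
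$B(\bs{y};r)$, the Hessian has its eigenvalues in $[-1/2,1/4]$. So these
functions are admissible. By Proposition~\ref{p:2},
$g_{\psi_{\bs{y}}}\in\mathscr{L}$, its only equilibrium is $\bs{y}$, and
its regret is at least $r^2/(48\sqrt{p})>\varepsilon$ outside
$B(\bs{y};r)$.

Consider a method which satisfies \eqref{e:succ} for these $M$ functions.
Fix $\omega$ and run the method on $g_{\psi_*}$. The sites of the first $n$
queries and the output $\bs{x}_n(g_{\psi_*},\omega)$ meet at most $n+1$ of
the balls. If they avoid $B(\bs{y};r)$, then
Proposition~\ref{p:2}\ref{p:2iii} and induction show that the method has
the same output on $g_{\psi_{\bs{y}}}$, and this output is not an
$\varepsilon$-equilibrium. Thus, for each $\omega$, the method succeeds for
at most $n+1$ points $\bs{y}\in Y$. Taking expectations gives
$M/2\leq n+1$, and \eqref{e:M} yields
$n\geq M/4\geq(c/\varepsilon)^{(d-1)/2}$.

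\emph{Upper bound.}
Set $R=3+2\sqrt{p}$ and, for every $k\in\NN$,
\begin{equation}
\gamma_k=2^k,\qquad\delta_k=\sqrt{2\gamma_k\varepsilon/p},\qquad
n_k=\big\lceil 4R^d\delta_k^{1-d}\big\rceil.
\end{equation}
Let $m$ be the first index such that $\delta_m\geq 1$. Since
$\delta_0\leq 1$, we have $\delta_m\leq\sqrt{2}$. The method is as follows.
For each $k\in\{0,\ldots,m\}$, draw $n_k$ independent points $\bs{z}$
uniformly from $B(\bs{0};R)$. For each of them, obtain
$\prox_{\gamma_kg}\bs{z}$ and its regret by two queries. Output a point of
least regret. The number of queries is
\begin{equation}
2\sum_{k=0}^mn_k\leq 16R^d\sum_{k=0}^m\delta_k^{1-d}
\leq 64R^d\Big(\frac{p}{2\varepsilon}\Big)^{(d-1)/2}
\leq\Big(\frac{C}{\varepsilon}\Big)^{(d-1)/2},
\quad\text{where}\;C=2048pR^4.
\end{equation}

Let $g\in\mathscr{L}$, let $\overline{\bs{x}}\in B(\bs{0};1)$ be an
equilibrium, and take $(\bs{v}_i)_{i\in I}$ as in Proposition~\ref{p:7}.
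Choose $j$ and $l$ in $I$ which maximize $\eta=\|\bs{v}_j-\bs{v}_l\|$, and
note that $\eta\leq 2$. The segment
\begin{equation}
W=\frac{1}{2p}\sum_{i\in I}\bs{v}_i+\frac12[\bs{v}_j,\bs{v}_l]
\end{equation}
has length $\eta/2$, and \eqref{e:key} holds for each $\bs{w}\in W$. The
$i$th component of such a point is that of $\bs{w}-\bs{v}_i$, whose norm is
at most $\eta$. Hence $\|\bs{w}\|\leq\sqrt{p}\,\eta$.

Let $k$ be the largest index in $\{0,\ldots,m\}$ such that
$\gamma_k\eta\leq 2$, and set
$Z=\overline{\bs{x}}+\gamma_kW+B(\bs{0};\delta_k)$. Then
$Z\subset B(\bs{0};R)$ and, by \eqref{e:key}, $\prox_{\gamma_kg}\bs{z}$ is
an $\varepsilon$-equilibrium for every $\bs{z}\in Z$. Denote by $\kappa_d$
the volume of the unit ball of $\RR^d$, so that
$\kappa_d\leq 2\kappa_{d-1}$. If $k<m$, then $\gamma_kW$ has length greater
than $1/2$, and $Z$ contains a cylinder of volume
$\kappa_{d-1}\delta_k^{d-1}/2\geq\kappa_d\delta_k^{d-1}/4$. If $k=m$, then
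$Z$ contains a ball of volume $\kappa_d\delta_k^d\geq\kappa_d\delta_k^{d-1}$.
In both cases, each of the $n_k$ points drawn at level $k$ falls in $Z$
with probability at least $\delta_k^{d-1}/(4R^d)\geq 1/n_k$. The method
therefore fails with probability at most $(1-1/n_k)^{n_k}<1/2$.
\end{proof}

\begin{remark}
The device of Example~\ref{ex:2} also applies to explicit piecewise affine
data. Let $\HH_1=\RR^n\times\RR$, $\HH_2=\RR$, and $w\in\NN^n$, and
consider the convex function
\begin{equation}
g\big((x,s),t\big)=\max\bigg\{\|x\|_1+s,\;t,\;
\frac{s+t}{2}+\sum_{j=1}^n\max\Big\{\frac12,|x_j|-\frac12\Big\}
+|\scal{x}{w}|\bigg\}.
\end{equation}
It equals $\max\{a,b,(a+b)/2+\psi\}$ with $a=\|x\|_1+s$, $b=t$, and
$\psi=\sum_{j=1}^n\big||x_j|-1\big|/2+|\scal{x}{w}|$. Letting $s$ or $t$
tend to ${-}\infty$ shows that the best response values are $b$ and $a$. So
the equilibria are again the points at which $a=b$ and $\psi=0$, and one
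exists if and only if $\scal{x}{w}=0$ for some $x\in\{-1,1\}^n$. This is
the partition problem, which is NP-complete \cite{Karp}.
\end{remark}

\end{document}
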